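# The sharp extent of the forest phase on bounded-degree graphs of large girth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The forest approximation $Z_{\mathcal F}$ of a classical two-body partition function $Z$ keeps only the acyclic terms of the Mayer expansion. Let the interaction graph have maximum degree $\Delta\ge2$ and girth at least $L$, and suppose that $(\Delta-1)|1-e^{-\beta H_e}|\le q<1$ for all edges and configurations. We prove that, for $L\ge L_0(\Delta,q)$, the sum $Z_{\mathcal F}$ is positive and $\log(Z_{\mathcal F}/Z)$ is $O\big(L^{-1}(q/\sqrt{\Delta-1})^L\big)$ per edge. In particular, at large girth the approximation is valid for $\beta\sup|H_e|<\log\frac{\Delta}{\Delta-1}$, and this constant is optimal for every $\Delta$. The proof gives the optimal zero-free polydisc of the spanning forest polynomial in its percolation variables, in the limit of large girth and for complex, edge-dependent weights. It also identifies the leading error as a sum over single cycles.

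## I. Introduction

Approximating a sparse interaction graph by a tree goes back to Bethe [2], and the loop calculus of Chertkov and Chernyak [3] organizes the corrections due to cycles. Caravelli [1] studied a different approximation, obtained from the Brydges–Kennedy–Abdesselam–Rivasseau formula. In it the Mayer weights $x_e=e^{\beta H_e}-1$ are summed over forests only.

The main claim of [1] is that there is a "forest phase", in which this sum approaches $Z$ as the girth grows. The derivation there requires $\beta\bar He^{\beta\bar H}<1$, where $\bar H$ bounds the interactions. This means $\beta\bar H<W(1)\approx0.567$, with $W$ the Lambert function. We shall see that large girth alone cannot give a threshold for $Z_{\mathcal F}/Z$ that is independent of the degree, and we determine the correct threshold for each maximum degree.

The problem concerns the forest polynomial $\sum_F\prod_{e\in F}x_e$, with weights whose size and sign vary from edge to edge. The closest results we know are the following.

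Jenssen, Patel and Regts [4, Theorem 1.3] proved that the polynomial with a common weight $x$ has no zeros in $|x|\le1/(2\Delta)$, whatever the girth. They asked whether the constant $1/2$ is optimal, and whether more of the positive axis can be covered. Bencs and Csikvári [5] computed its growth rate on regular graphs of large girth for a common positive weight. Bencs, Borbényi and Csikvári [6] recently proved that this growth rate exists along every locally convergent sequence of bounded degree, again for a common positive weight.

For the zero-field Ising model, Patel, Regts and Stam [7] obtained the zero-free radius $(1-\varepsilon)/(\Delta-1)$ at large girth. Their expansion contains only Eulerian subgraphs, which can be counted by closed walks. That count is not available for forests, where the expansion runs over all bridgeless subgraphs.

We prove that at large girth the weights $x_e$ may vary independently in any fixed compact part of the region $|x/(1+x)|<1/(\Delta-1)$. For $\Delta\ge3$ this region is the disc with diameter $(-\frac1\Delta,\frac1{\Delta-2})$. For large girth, this answers both questions of [4].

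Several of our tools are borrowed. Averages of determinants with random signs were introduced by Godsil and Gutman [8]. Related identities connect loop series with the Ihara determinant [9], and a random determinant for forests appears in [6]. We also use the standard bound on regularized determinants [10] and the ratio induction familiar from polymer models [11, 7]. Recording a small skeleton of a large set is in the spirit of container arguments [12]. The new step is to sum all subgraphs around a skeleton together, with their signs, using a determinant bound.

Section II states the results. Section III proves zero-freeness, and Sec. IV derives the error formula. Section V treats sharpness and gives examples.

## II. Main results

Let $G=(V,E)$ be a finite simple graph. We write $G\in\mathcal G(\Delta,L)$ if all degrees are at most $\Delta$ and no cycle is shorter than $L$. Throughout, $\Delta\ge2$ and $d=\Delta-1$. Subgraphs are identified with their edge sets, and $x^S=\prod_{e\in S}x_e$.

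Let $\mu$ be any finite nonzero positive measure on spin configurations $\sigma$. Each edge carries a bounded measurable real interaction $H_e(\sigma)$. With $x_e=e^{\beta H_e}-1$, put
$$
w(\sigma)=\prod_{e\in E}(1+x_e),\qquad w_{\mathcal F}(\sigma)=\sum_{F\subseteq E\text{ forest}}x^F,\qquad Z=\int w\,d\mu,\qquad Z_{\mathcal F}=\int w_{\mathcal F}\,d\mu .
$$
This $Z_{\mathcal F}$ is the forest sum of [1]. Our *first result* locates the forest phase.

**Theorem 1.** For every $\Delta\ge2$ and $0<q<1$ there is $L_0$ with the following property. Let $L\ge L_0$ and $G\in\mathcal G(\Delta,L)$, and suppose that
$$
d\,\big|1-e^{-\beta H_e(\sigma)}\big|\le q\qquad\text{for all }e\text{ and }\sigma. \tag{1}
$$
Then $w_{\mathcal F}(\sigma)>0$ for every $\sigma$, and
$$
\Big|\log\frac{w_{\mathcal F}(\sigma)}{w(\sigma)}\Big|\le\frac{2|E|}{(1-q)L}\Big(\frac q{\sqrt d}\Big)^{L}. \tag{2}
$$
The same bound holds for $|\log(Z_{\mathcal F}/Z)|$.

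Condition (1) says that $\beta H_e$ stays in a compact part of the window
$$
-\log\frac{\Delta}{\Delta-1}<\beta H_e<\log\frac{\Delta-1}{\Delta-2}, \tag{3}
$$
whose upper end is $+\infty$ when $\Delta=2$. If $|H_e|\le\bar H$, the theorem therefore applies for $\beta\bar H<\log\frac\Delta{\Delta-1}$.

Adding a constant to the interactions changes the forest sum but not the Gibbs measure. If $\log\cosh(\beta\bar H)$ is added to each $\beta H_e$, the new interactions satisfy $|1-e^{-\beta H_e}|\le\tanh(\beta\bar H)$. So at large girth the shifted forest sum is accurate whenever
$$
(\Delta-1)\tanh(\beta\bar H)<1 .
$$
This range reaches the Ising critical temperature of the Bethe lattice, and it holds for every spin space.

Neither end of (3) can be moved outwards.

**Proposition 1.**

(a) If $G$ is $\Delta$-regular and bipartite and $\beta H_e\equiv-\log\frac\Delta{\Delta-1}$, then $Z_{\mathcal F}=0$.

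(b) Let $\Delta\ge3$ and $\beta H_e\equiv b>\log\frac{\Delta-1}{\Delta-2}$. Along any sequence of $\Delta$-regular graphs with girth tending to infinity, $|V|^{-1}\log(Z_{\mathcal F}/Z)$ has a strictly negative limit.

Our *second result* allows irregular graphs and unequal couplings, and it identifies the error. Define
$$
\Psi_G(p)=\sum_{F\text{ forest}}\ \prod_{e\in F}p_e\prod_{e\notin F}(1-p_e).
$$
For $p\in[0,1]^E$ this is the probability that bond percolation contains no cycle. Substituting $p_e=x_e/(1+x_e)$ gives
$$
w_{\mathcal F}(\sigma)=w(\sigma)\,\Psi_G(p(\sigma)),\qquad p_e(\sigma)=1-e^{-\beta H_e(\sigma)} . \tag{4}
$$
Here $p_e$ is negative whenever $H_e$ is.

A walk is *non-backtracking* if it never reverses its previous step. For a walk $\pi$, let $a^\pi$ be the product of the weights $a_e$ along $\pi$, with multiplicity.

**Definition 1.** Let $K\ge1$ and $0<\kappa<1$. Weights $a:E\to[0,\infty)$ are *$(K,\kappa)$-subcritical* if $\sum_\pi a^\pi\le K\kappa^k$ for every vertex $v$ and every $k\ge0$. The sum is over the non-backtracking walks of length $k$ from $v$.

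For example, $a\equiv q/d$ is $(2,q)$-subcritical when the degrees are at most $\Delta$. Subcriticality passes to subgraphs.

**Theorem 2.** For all $\Delta,K,\kappa$ and $\eta\in(0,1)$ there is $L_0$ with the following property. Let $L\ge L_0$ and $G\in\mathcal G(\Delta,L)$, let $a$ be $(K,\kappa)$-subcritical, and let $p\in\mathbb C^E$ satisfy $|p_e|\le a_e$. Then $\Psi_G(p)\ne0$ and
$$
\Big|\log\Psi_G(p)+\sum_Cp^C\Big|\le\eta\sum_Ca^C+\eta^L|E| . \tag{5}
$$
The sums run over the cycles of $G$. The logarithm is continued from $\Psi_G(0)=1$ along the segment from $0$ to $p$.

The proof has three steps. We first show that $|\Psi_G|\le e^{\varepsilon|E|}$ with $\varepsilon\to0$ as $L\to\infty$. We then apply this upper bound near sparse skeletons, and deduce that removing an edge changes $\Psi_G$ by a factor close to one. Finally, the Schwarz lemma removes the large subgraphs, and single cycles dominate the rest.

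## III. Zero-freeness of the forest expansion

In this section $G\in\mathcal G(\Delta,L)$ with $L\ge3$, the weights $a$ are $(K,\kappa)$-subcritical, and $|p_e|\le a_e$.

In a forest, a non-backtracking walk is determined by its first and last vertices. This gives the following fact.

**(U)** Two distinct non-backtracking walks in $G$ with the same first and last vertices have total length at least $L$.

In particular, a non-backtracking walk shorter than $L$ is a path.

### A. Expansion in bridgeless subgraphs

Expanding the factors $1-p_e$ gives
$$
\Psi_G(p)=\sum_{S\subseteq E}c(S)\,p^S,\qquad c(S)=\sum_{F\subseteq S\text{ forest}}(-1)^{|S\setminus F|}. \tag{6}
$$
The coefficient $c$ is multiplicative over vertex-disjoint unions, and it equals $-1$ on a cycle. It vanishes if $S$ has a bridge, because adding or removing the bridge is a sign-reversing involution on the forests in $S$.

For connected $S$ with cycle rank $\nu=|S|-|V(S)|+1$, we also have
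$$
|c(S)|\le\#\{\text{spanning trees of }S\}\le|S|^\nu . \tag{7}
$$
The first inequality follows by induction over multigraphs. Indeed, $c(S)=-c(S-f)$ if $f$ is a loop, and $c(S)=c(S/f)-c(S-f)$ if $f$ is neither a loop nor a bridge. The second holds because a spanning tree omits $\nu$ edges.

### B. A determinant bound

**Lemma 1.** Put $k=\lfloor(L-1)/2\rfloor$ and $\varepsilon_L=K\kappa^L/(1-\kappa)+4k\Delta K\kappa^k$. Then $|\Psi_G(p)|\le e^{\varepsilon_L|E|}$.

*Proof.* Discard isolated vertices, so that $|V|\le2|E|$. Let $\vec E$ be the set of directed edges, and let $\bar e$ be the reverse of $e$. Put $B_{ef}=1$ if $f$ starts where $e$ ends and $f\ne\bar e$, and $B_{ef}=0$ otherwise. For $y\in\mathbb C^{\vec E}$ define
$$
\mathcal D(y)=\det\big(I-\operatorname{diag}(y)B\big)=\sum_{X\subseteq\vec E}b(X)\,y^X,\qquad b(X)=(-1)^{|X|}\det B[X,X].
$$
If $b(X)\ne0$, some permutation of $X$ sends each edge to an edge that follows it. Hence $X$ is balanced: its in-degree and out-degree agree at each vertex.

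*Step 1: an identity.* Let $\underline X$ be the set of undirected edges underlying $X$. We claim that
$$
\Psi_G(p)=\sum_Xb(X)\,p^{\underline X}. \tag{8}
$$
Both sides are affine in each $p_e$, so it suffices to take $p=1_S$ for $S\subseteq E$. The left side is then the indicator that $S$ is a forest. The right side is $\det(I-B_S)$, where $B_S$ is the matrix $B$ of the graph $S$.

If $S$ is a forest, then $B_S$ is nilpotent and the determinant is $1$. If $S$ contains a cycle, take the vector equal to $1$ on one orientation of the cycle, to $-1$ on the other, and to $0$ elsewhere. As is well known and easily checked, $B_S$ fixes this vector, so the determinant is $0$. This proves (8).

*Step 2: random phases.* Orient each edge and choose $s_e$ with $s_e^2=p_e$. Set $y_e=s_e\omega_e$ and $y_{\bar e}=s_e\omega_e^{-1}$, with $|\omega_e|=1$. Then
$$
\mathcal D=\sum_{\phi\in\{0,\pm1\}^E}\widehat{\mathcal D}(\phi)\,\omega^\phi .
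$$
A set $X$ contributes to the frequency $\phi(e)=1_X(e)-1_X(\bar e)$. Its contribution is $b(X)\,s^{\operatorname{supp}\phi}p^{\underline X\setminus\operatorname{supp}\phi}$. Therefore (8) reads
$$
\Psi_G(p)=\sum_\phi s^{\operatorname{supp}\phi}\,\widehat{\mathcal D}(\phi).
$$

Only balanced $\phi$ occur, and each of them is an edge-disjoint union of directed cycles $\vec C$. By subcriticality,
$$
\sum_{\phi\text{ balanced}}a^{\operatorname{supp}\phi}\le\prod_{\vec C}(1+a^{\vec C})\le\exp\Big(\frac{2|E|K\kappa^L}{1-\kappa}\Big).
$$
The Cauchy–Schwarz inequality and Parseval's identity now give
$$
|\Psi_G(p)|\le\exp\Big(\frac{|E|K\kappa^L}{1-\kappa}\Big)\,\sup_\omega|\mathcal D| . \tag{9}
$$

*Step 3: the determinant.* Fix $\omega$, and let $\lambda_i$ be the eigenvalues of $M=\operatorname{diag}(y)B$. By (U), $\operatorname{tr}M^j=0$ for $1\le j<L$. Hence
$$
\mathcal D=\prod_i\mathcal E(\lambda_i),\qquad\mathcal E(z)=(1-z)\exp\sum_{j=1}^{2k-1}\frac{z^j}j .
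$$
We have $\log|\mathcal E(z)|\le2k|z|^{2k}$ for all $z$. For $|z|\le1$ this follows from the classical bound $|1-\mathcal E(z)|\le|z|^{2k}$ [13, Lemma 15.8]. For $|z|\ge1$, each of the $2k$ terms of $\log|\mathcal E(z)|$ is at most $|z|^{2k}$.

Since $2k<L$, fact (U) shows that at most one walk $\pi$ contributes to any entry of $M^k$. That entry has squared modulus at most $a^\pi$, and each walk of length $k$ contributes to at most $\Delta$ entries. Schur's inequality for the eigenvalues of $M^k$ gives
$$
\sum_i|\lambda_i|^{2k}\le\sum_{e,f}|(M^k)_{ef}|^2\le2|E|\Delta K\kappa^k .
$$
Thus $\log|\mathcal D|\le4k\Delta K\kappa^k|E|$, and (9) completes the proof. $\square$

### C. Subgraphs containing prescribed paths

The next lemma bounds a signed sum of subgraphs by little more than the weight of a few paths that they all contain.

**Lemma 2.** Fix $\gamma\in(\kappa,1)$. There are an integer $r\ge1$ and a sequence $\varepsilon'_L\to0$, depending only on $\Delta,K,\kappa,\gamma$, with the following property. Let $P$ be a union of paths, each of length at most $L-r$, at mutual distance at least $r$ in $G$. Then, for $P\subseteq U\subseteq E$,
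$$
\Big|\sum_{P\subseteq S\subseteq U}c(S)\,p^S\Big|\le\gamma^{-|P|}\,a^P\,e^{\varepsilon'_L|U|}. \tag{10}
$$

*Proof.* Let $a'=\gamma$ on $P$ and $a'=a$ elsewhere. We first show that $a'$ is subcritical. Fix $\kappa'\in(\gamma,1)$ and put
$$
\alpha=2\sum_{j\ge1}(\gamma/\kappa')^j,\qquad\alpha'=K\sum_{j\ge0}(\kappa/\kappa')^j .
$$
Choose $r\ge1$ with $\alpha\alpha'(\kappa/\kappa')^r\le\frac12$.

Give each step the weight $a'_e/\kappa'$, and split a non-backtracking walk into maximal runs inside and outside $P$. From a given vertex, the nonempty runs inside $P$ have total weight at most $\alpha$. The runs outside $P$, including the empty one, have total weight at most $\alpha'$.

An outside run between two inside runs has length at least $r$. If it joins different paths, this is the separation hypothesis. If it returns to the same path, it follows from (U). Such runs therefore have total weight at most $\alpha'(\kappa/\kappa')^r$.

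Summing over the number of inside runs, the walks from a given vertex have total weight at most $K'=\alpha'+2\alpha\alpha'^2$. So $a'$ is $(K',\kappa')$-subcritical.

Apply Lemma 1 to the graph $(V,U)$ with weights $a'$. It bounds the polynomial $\Psi$ of this graph by $e^{\varepsilon'_L|U|}$ when the variables on $P$ are replaced by arbitrary numbers of modulus $\gamma$. By Cauchy's estimate, the coefficient of the product of those variables has modulus at most $\gamma^{-|P|}e^{\varepsilon'_L|U|}$. The sum in (10) is $p^P$ times this coefficient. $\square$

### D. Sum over skeletons

**Lemma 3.** There is $L_1=L_1(\Delta,K,\kappa)$ such that, for $L\ge L_1$, the value $\Psi(p)$ is nonzero for $G$ and all its subgraphs, and
$$
\Big|\frac{\Psi_G(p)}{\Psi_{G-e}(p)}-1\Big|\le\frac12\qquad\text{for every }e\in E .
$$

*Proof.* Choose $t>1$ with $\theta=t^3\kappa<1$. Take $r$ and $\varepsilon'_L$ from Lemma 2 with $\gamma=1/t$. Then make the following choices, in this order.

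1. Choose an integer $\rho>r$ with $2\Delta^{r+1}K\theta^{\rho-r}/(1-\theta)\le\frac12\log t$. Put $\Lambda=2\Delta^{\rho+2}$.
2. Choose $\delta\in(0,\frac12]$ with $(1-\delta)^{-\Lambda}\le\sqrt t$.
3. Choose an integer $\ell\ge1$ with $2\Delta^{\rho+1}K\theta^\ell\le\frac12\log t$ and $K\theta^\ell\le\delta$.
4. Choose $L_1>\ell+r$ with $e^{\Lambda\varepsilon'_L}\le\sqrt t$ for all $L\ge L_1$.

We prove the lemma with $\delta$ in place of $\frac12$, by induction on $|E|$. A graph without edges has $\Psi=1$.

Fix $e\in E$, an orientation of $e$, and an ordering of $E$. By (6),
$$
\Psi_G-\Psi_{G-e}=\sum_{S\ni e}c(S)\,p^S .
$$
Only sets $S$ with no vertex of degree one contribute. We explore such a set by questions of the form "is this edge in $S$?".

*The exploration.* To *follow* $S$ from a directed edge, test the other edges at its head in order, traverse the first one that lies in $S$, and repeat. This never gets stuck.

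The first *piece* starts with $e$ and follows $S$ until it has length $\ell$. At any later stage, let $P$ be the union of the pieces found so far. Let $N$ be the set of vertices at distance at most $\rho$ from $V(P)$ in $G$. Test in order the edges with exactly one end in $N$.

- If none of them lies in $S$, stop.
- Otherwise, start a new piece with the first one that does, directed out of $N$. Follow $S$ until the piece has length $\ell$ or reaches a vertex at distance $r$ from $V(P)$, whichever happens first.

By (U), every piece is a path. The pieces have length at most $\ell\le L-r$ and mutual distance at least $r$. In particular they are disjoint, so the exploration stops. We call the final $P$ the *skeleton*.

*Factorization.* The skeleton consists of $e$ and the edges that were answered "yes". Let $T$ be the set of edges answered "no". The procedure is deterministic, so a set $S'$ with no vertex of degree one produces the same list of questions and answers exactly when $P\subseteq S'$ and $S'\cap T=\emptyset$.

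Two different lists disagree on the answer to some common question, so they have different skeletons. Thus $P$ determines $T$ and the final set $N$.

Every edge of $T$ meets $N$, and $T$ contains all edges with exactly one end in $N$. Let $U$ be the set of edges outside $T$ with both ends in $N$. The sets that contain $P$ and avoid $T$ are exactly the unions of a set between $P$ and $U$ with an arbitrary edge set of $G-N$. Those with a vertex of degree one have $c=0$, so they may be included in the sum. By multiplicativity,
$$
\Psi_G-\Psi_{G-e}=\sum_{P\text{ skeleton}}\Big(\sum_{P\subseteq S\subseteq U}c(S)\,p^S\Big)\Psi_{G-N}. \tag{11}
$$

A ball of radius $j$ has at most $\Delta^{j+1}$ vertices, and $|V(P)|\le2|P|$. So at most $\Lambda|P|$ edges meet $N$. Deleting them one at a time from $G-e$ and using the induction hypothesis, we get
$$
|\Psi_{G-N}/\Psi_{G-e}|\le(1-\delta)^{-\Lambda|P|}\le t^{|P|/2}.
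$$
Since $|U|\le\Lambda|P|$, Lemma 2 bounds the inner sum in (11) by $t^{3|P|/2}a^P$. Therefore
$$
\Big|\frac{\Psi_G}{\Psi_{G-e}}-1\Big|\le\sum_{P\text{ skeleton}}t^{2|P|}a^P. \tag{12}
$$

*Counting skeletons.* Call a path $\pi'$ a *possible child* of a nonempty path $\pi$ if one of the following holds:

- $|\pi'|\ge\rho-r$, and $\pi'$ has an end within distance $r$ of $\pi$;
- $|\pi'|=\ell$, and $\pi'$ has an end within distance $\rho$ of $\pi$.

Each piece after the first starts at distance $\rho$ from the earlier pieces. It either ends at distance $r$ from them or has length $\ell$. In both cases it is a possible child of an earlier piece.

Count each possible child from the end that is near $\pi$. Subcriticality and choices 1 and 3 give
$$
\sum_{\pi'}t^{3|\pi'|}a^{\pi'}\le2|\pi|\Big(\Delta^{r+1}\frac{K\theta^{\rho-r}}{1-\theta}+\Delta^{\rho+1}K\theta^\ell\Big)\le|\pi|\log t . \tag{13}
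$$

Consider rooted trees labelled by paths, in which the children of a node carry distinct possible children of its label. Give each non-root node with label $\pi'$ the weight $t^{2|\pi'|}a^{\pi'}$, and give a tree the product of these weights. Let $Y_n(\pi)$ be the total weight of the trees of depth at most $n$ with root label $\pi$. Then $Y_0=1$ and
$$
Y_{n+1}(\pi)=\prod_{\pi'}\Big(1+t^{2|\pi'|}a^{\pi'}Y_n(\pi')\Big).
$$
By (13) and induction on $n$, we have $Y_n(\pi)\le t^{|\pi|}$.

The pieces of each skeleton can be arranged in such a tree, and the tree determines the skeleton. Its root is a path of length $\ell$ starting with $e$. Hence the right side of (12) is at most $t^{3\ell}K\kappa^\ell=K\theta^\ell\le\delta$. This also shows that $\Psi_G\neq0$, and closes the induction. $\square$

## IV. Expression for $Z_{\mathcal F}/Z$ in terms of cycles

In this section $o(1)$ and $O(\cdot)$ refer to $L\to\infty$. They are uniform in the graph and the weights when $\Delta,K,\kappa$ and the other named constants are fixed.

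### A. Subgraphs with several cycles

**Lemma 4.** Fix an integer $A\ge1$. Let $G\in\mathcal G(\Delta,L)$, let $a$ be $(K,\kappa)$-subcritical, and let $e\in E$. Then
$$
\sum_S|c(S)|\,a^S\le o(1)\sum_{C\ni e}a^C,
$$
where $S$ runs over the connected subgraphs that contain $e$, have at most $AL$ edges, and are not cycles.

*Proof.* We may assume that $L\ge20$ and that $S$ is bridgeless. Then $|V(S)|\le AL$, and the cycle rank $\nu$ of $S$ is at least $2$.

We first bound $\nu$. Put $s=\lfloor L/10\rfloor\ge L/20$. Choose a maximal set of centres in $S$ at mutual $S$-distance greater than $2s$. Their balls of radius $s$ are disjoint and have at least $s$ vertices each, so there are at most $20A$ centres.

Breadth-first search from the centres gives a spanning forest of $S$ with at most $20A$ trees, each of depth at most $2s$. Since $8s+2<L$, no further edge of $S$ joins two vertices of one tree, and at most one edge joins any two trees. Hence $\nu\le\nu_0=200A^2$.

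Let $C$ be a shortest cycle of $S$ through $e$. Since $S$ is connected and bridgeless, it is obtained from $C$ by adding $\nu-1$ ears. Each ear is a path or a cycle that starts at a vertex already present.

The first ear has length at least $L/2$. This is clear if it is a cycle. Otherwise its ends split $C$ into two arcs. By the minimality of $C$, the ear is at least as long as the arc that avoids $e$, and together with that arc it forms a cycle.

At each stage the possible ears have total weight at most $ALK/(1-\kappa)$. For the first ear there is an extra factor $\kappa^{L/2}$. Using (7), the sum is at most
$$
\nu_0\,(AL)^{\nu_0}\Big(\frac{ALK}{1-\kappa}\Big)^{\nu_0}\kappa^{L/2}\sum_{C\ni e}a^C .\qquad\square
$$

### B. The one-cycle correction

*Proof of Theorem 2.* Choose $R>1$ with $R^2\kappa<1$, and then an integer $A$ with $R^{-A}\le\eta/2$. For $e\in E$ put
$$
h(z)=\frac{\Psi_G(zp)}{\Psi_{G-e}(zp)}-1 .
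$$
The weights $R^2a$ are $(K,R^2\kappa)$-subcritical. So for large $L$, Lemma 3 shows that $h$ is holomorphic and bounded by $\frac12$ on $|z|\le R^2$. By (6) it vanishes to order at least $L$ at $0$. The Schwarz lemma gives
$$
|h(z)|\le R^{-L}\qquad(|z|\le R). \tag{14}
$$
The same bound holds for every edge of every subgraph of $G$.

Grouping the terms of (6) by the component that contains $e$, we obtain
$$
h(z)=\sum_{S\ni e\text{ connected}}c(S)\,z^{|S|}p^S\,Q_S(z),\qquad Q_S(z)=\frac{\Psi_{G-V(S)}(zp)}{\Psi_{G-e}(zp)} .
$$
Let $h_0$ be the part of this sum with $|S|\le AL$. In each of its nonzero terms, $Q_S$ is a product of at most $\Delta AL$ single-edge ratios. By (14), $Q_S=1+o(1)$ on $|z|\le R$.

Lemma 4, applied to the weights $Ra$, now shows that on this disc
$$
|h_0(z)|\le(1+o(1))\sum_{C\ni e}(Ra)^C\le(1+o(1))\frac{K(R\kappa)^L}{1-R\kappa}\le\frac12 .
$$
Thus $h-h_0$ is bounded by $1$ on $|z|\le R$, and it vanishes to order greater than $AL$ at $0$. A second use of the Schwarz lemma gives
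$$
|h(1)-h_0(1)|\le R^{-AL}\le(\eta/2)^L .
$$

The cycles through $e$ that are longer than $AL$ have total weight $O(\kappa^{AL})$, which is $O((\eta/2)^L)$. Using $c(C)=-1$ and Lemma 4 for the weights $a$, we conclude that
$$
h(1)=-\sum_{C\ni e}p^C+o(1)\sum_{C\ni e}a^C+O\big((\eta/2)^L\big).
$$
By (14), $\log(1+h(1))=(1+o(1))\,h(1)$. Hence, for large $L$,
$$
\Big|\log\frac{\Psi_G(p)}{\Psi_{G-e}(p)}+\sum_{C\ni e}p^C\Big|\le\eta\sum_{C\ni e}a^C+\eta^L . \tag{15}
$$

Delete the edges of $G$ one at a time, and add the inequalities (15) for the successive graphs. Each cycle is counted exactly once, when its first edge is deleted. The principal logarithms add up to the stated branch, because $|h(z)|\le\frac12$ for $0\le z\le1$. This proves (5). $\square$

### C. Uniformly bounded couplings

*Proof of Theorem 1.* Fix $\sigma$. Apply Theorem 2 to $p=p(\sigma)$ with $a\equiv q/d$, $K=2$, $\kappa=q$ and $\eta=q/(3\sqrt d)$.

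The function $\Psi_G(zp)$ is real and nonzero for $0\le z\le1$, and it equals $1$ at $z=0$. So it is positive, and (4) gives $w_{\mathcal F}(\sigma)>0$.

Consider the cycles of length $n$ that start with a given directed edge. By (U), their last $\lceil L/2\rceil-1$ steps are determined by the earlier ones. There are therefore at most $d^{\,n-L/2}$ of them, and
$$
\sum_Ca^C\le\sum_{n\ge L}\frac{|E|}n\,d^{-L/2}q^n\le\frac{|E|}{(1-q)L}\Big(\frac q{\sqrt d}\Big)^L .
$$
Also $1+\eta\le\frac43$ and $\eta^L\le(2L)^{-1}(q/\sqrt d)^L$. Inserting these bounds in (5) gives (2). Integrating the resulting two-sided bound on $w_{\mathcal F}$ against $\mu$ gives the statement for $Z_{\mathcal F}/Z$. $\square$

## V. Applications

### A. The two ends of the window

Regular bipartite graphs of any degree and arbitrarily large girth exist: take bipartite double covers of the graphs of Erdős and Sachs [14]. So Proposition 1 does show that the window (3) is sharp.

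Part (a) is an elementary identity, for which we claim no priority. For $\Delta=4$ it concerns the weight $x=-1/4$, which is the transition point found on the square lattice in [15]. Part (b) follows from [5].

*Proof of Proposition 1.* (a) Here $x_e\equiv-1/\Delta$. Let $\chi=\pm1$ on the two sides of $G$, and fix a vertex $o$ with $\chi(o)=1$. For a forest $F$, let $V_o(F)$ be the vertex set of the component of $o$, and let $m(F)=\sum_{v\in V_o(F)}\chi(v)$. Put
$$
\Phi(x)=\sum_Fx^{|F|},\qquad\Xi(x)=\sum_Fx^{|F|}m(F).
$$
We sum $x^{|F|+1}\chi(u)$ in two ways, over all forests $F$ and all edges $uv$ of $G$ with $u\in V_o(F)$ and $v\notin V_o(F)$.

First fix $F$. The two ends of any edge inside $V_o(F)$ have opposite signs, so the sum of $\chi(u)$ over the outgoing edges is $\Delta\,m(F)$. The total is $\Delta x\,\Xi$.

Next fix $F'=F+uv$. Then $v$ ranges over $V_o(F')\setminus\{o\}$, and $u$ is the parent of $v$ in the tree rooted at $o$. Since $\chi(u)=-\chi(v)$, the total is $\Phi-\Xi$.

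Hence $\Phi=(1+\Delta x)\,\Xi$, which vanishes at $x=-1/\Delta$.

(b) Here $p=1-e^{-b}\in(1/d,1)$. Let $G$ have $n$ vertices and $j\le n/L$ components. In terms of the Tutte polynomial $T_G$,
$$
Z_{\mathcal F}/Z=(1-p)^{|E|-n+j}\,p^{\,n-j}\,T_G(1/p,1).
$$
By [5, Theorem 1.3], for $\Delta$-regular graphs with girth tending to infinity and $1\le y\le d$,
$$
T_G(y,1)^{1/n}\longrightarrow d\Big(\frac{d^2}{d^2-y}\Big)^{(d-1)/2}.
$$
So $n^{-1}\log(Z_{\mathcal F}/Z)$ tends to
$$
f(p)=\log(dp)+\frac{d-1}2\log\frac{d^2p(1-p)}{d^2p-1}.
$$
We have $f(1/d)=0$ and
$$
f'(p)=-\frac{(d+1)(dp-1)^2}{2p(1-p)(d^2p-1)}<0\qquad(1/d<p<1).
$$
Hence $f(p)<0$. $\square$

### B. Examples

*A Potts model.* Take five states with the uniform product probability measure, and $H_{uv}=-J\,1[\sigma_u\ne\sigma_v]$ with $J>0$. The edge variables of a forest are independent, so
$$
Z_{\mathcal F}=\Phi\big(-\tfrac45(1-e^{-\beta J})\big).
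$$
On every cubic bipartite graph this vanishes at $\beta J=\log\frac{12}7\approx0.539$, which is less than $W(1)$. Thus the threshold $W(1)$ fails for $Z_{\mathcal F}/Z$ at arbitrarily large girth, even for an ordinary ferromagnet.

*Rare branching.* Let $G\in\mathcal G(\Delta,L)$, and suppose that its vertices of degree at least three have mutual distance at least $s$, where $s\le L$. Then at most $\Delta d^{\lceil k/s\rceil}$ non-backtracking walks of length $k$ start at any vertex. A constant weight $0<a<d^{-1/s}$ is therefore $(\Delta^2,ad^{1/s})$-subcritical. At large girth, Theorem 2 gives an exponentially small error per edge whenever
$$
\beta\bar H<\log\big(1+d^{-1/s}\big).
$$
This threshold exceeds $W(1)$ already for $\Delta=s=3$, and it tends to $\log2$ as $s\to\infty$.

*Size of the error.* For a constant positive interaction satisfying (1), we may take $a=p$ in (5). Then $\log(Z/Z_{\mathcal F})$ equals $\sum_Cp^{|C|}$, up to a relative error $\eta$ and an additive error $\eta^L|E|$.

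For a disjoint union of $L$-cycles with $p\equiv q$, one has exactly $Z_{\mathcal F}/Z=(1-q^L)^{|E|/L}$. So the factor $|E|$ in (2) is necessary, and for $\Delta=2$ the bound is attained up to a constant depending on $q$. For $\Delta\ge3$ we do not claim that the factor $d^{-L/2}$ is optimal, since that depends on how many short cycles a graph of girth $L$ can have.

## VI. Conclusions

On graphs of maximum degree $\Delta$ and large girth, the forest expansion reproduces the Boltzmann weight of every configuration when the interactions stay in a compact part of the window (3). The logarithmic error per edge is exponentially small in the girth, and its leading term is the sum over single cycles. For interactions bounded by $\bar H$, the sharp threshold is $\beta\bar H=\log\frac\Delta{\Delta-1}$. A constant shift of the interactions extends the range to $(\Delta-1)\tanh(\beta\bar H)<1$.

The required girth does not depend on the size of the graph. It does depend on the distance to the threshold, and we have not optimized it. Our argument leaves open whether $\Psi_G$ is zero-free in the polydisc $|p_e|<1/(\Delta-1)$ without any girth assumption.
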